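# EXACT CONFIDENCE LIMITS FOR SURVIVAL PROBABILITIES AND THEIR RATIOS BASED ON TRUNCATED AND CENSORED DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F_0$ be an arbitrary life distribution, observed under independent left truncation and right censoring. Hong and Jung(1998) studied the frequentist consistency of Hjort's beta process Bayes estimators without continuity assumptions. We integrate the hazard estimator over its prior sample size and obtain confidence limits whose coverage is at least nominal for every $F_0$, every sample size, and every pattern of entry and censoring times. The first is a lower limit for a conditional survival probability, given by an explicit rational equation. It also applies to a series system with any number of binomially tested components. The second is an upper limit for a ratio of positive survival probabilities from two independent samples. It yields two-sided intervals for one or two samples, and a test of equal survival at a fixed time under unequal truncation and censoring. When the numbers at risk and the numbers of failures are of order $n$, all these limits agree with Greenwood's to within $O(n^{-1}\log n)$. Under right censoring alone, the lower limit uniformly improves on the lower beta product limit.

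*Key words and phrases.* Beta process, left truncation, censored data, finite-sample coverage, two-sample problem, series system, comparison of experiments.

## 1. Introduction and Summary.

Let $X_1,\cdots,X_n$ be the lifetimes of subjects who come under observation at times $V_i\ge0$ and are censored at times $C_i>V_i$. One observes $V_i$, $T_i=\min\{X_i,C_i\}$ and $\delta_i=1_{\{X_i\le C_i\}}$. Fix $0\le a<t$. We assume that

(A1) $F_0$ is a fixed unknown distribution on $(0,\infty]$ with $F_0(a)<1$ and $F_0(V_i)<1$ for all $i$,

(A2) given all the pairs $(V_i,C_i)$, the $X_i$ are independent, and $X_i$ has the law $F_0$ conditioned on $(V_i,\infty)$.

No continuity is assumed, and the joint law of the pairs $(V_i,C_i)$ is unrestricted. Random censorship is the case $V_i=a=0$. The parameter of interest is

$$x_0=\frac{1-F_0(t)}{1-F_0(a)}=\prod_{(a,t]}(1-dA_0),\tag{1.1}$$

where $A_0$ is the cumulative hazard function and the product-integral is that of Gill and Johansen(1990).

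Put $N(s)=\sum_i1_{\{T_i\le s,\,\delta_i=1\}}$ and $Y(s)=\sum_i1_{\{V_i<s\le T_i\}}$. For a beta process prior $Be(c,\alpha)$, the estimator of Hjort(1990) for the hazard on $(a,t]$ is

$$\hat A_{c,\alpha}=\int_{(a,t]}\frac{c\,d\alpha+dN}{c+Y}.\tag{1.2}$$

Hong and Jung(1998) bounded its mean square error under random censorship for bounded $c$, allowing both distributions to have jumps. We ask whether such Bayes quantities give frequentist probability statements that hold for every $F_0$ and every $n$, at no first-order cost in length. We call a confidence limit *exact* if its coverage is never below the nominal level.

For complete data the limits of Clopper and Pearson(1934) are exact. Fay, Brittain and Proschan(2013) extended them to right-censored data by products of beta variables. They proved exactness for progressive Type II censoring and supported it by simulation for independent censoring. Cui and Hannig(2019) obtained the same limits by a fiducial argument and justified them asymptotically. Fay, Mateja and Grieco(2026) use them to compare two samples at a fixed time.

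Under left truncation, the usual limits rest on the normal approximation of Tsai, Jewell and Wang(1987). This model contains the problem of Buehler(1957) on products of binomial parameters, whose optimal limits require a global optimization over the nuisance parameters; see Li(2026). We know of no published explicit limits that are exact and of first-order Greenwood length under left truncation, or for two unequally censored samples.

**Definition 1.1.** For each $s\in(a,t]$ with $\Delta N(s)=d\ge1$, list the integers $Y(s),Y(s)-1,\cdots,Y(s)-d+1$. The combined list, with repetitions, written as $\ell_1\le\cdots\le\ell_k$, is the list of *risk numbers*. Put

$$y=\min_{a<s\le t}\{Y(s)-\Delta N(s)\},$$

so that $\ell_j\ge y+1$. For $\theta\ge-y$ and $x>0$ put

$$H(\theta)=\sum_{j=1}^k\frac1{\ell_j+\theta},\qquad w_x(\theta)=x^\theta\prod_{j=1}^k\Big(1+\frac\theta{\ell_j}\Big).\tag{1.3}$$

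Without ties, $H(c)$ is the estimator (1.2) with constant $c$ and $\alpha=0$, and

$$w_x(\theta)=\exp\int_0^\theta\{H(c)+\log x\}\,dc .$$

Thus $\log w_x$ is the discrepancy between the Bayes estimator and $-\log x$, integrated over the prior number at risk. Summing over integers $\theta$, define

$$p(x)=\sum_{\theta=0}^\infty w_x(\theta)\Big/\sum_{\theta=-y}^\infty w_x(\theta),\qquad 0<x<1.\tag{1.4}$$

This is a rational function of $x$. If $y\ge1$, it increases strictly from 0 to 1, since $w_x(\theta)$ increases in $x$ for $\theta>0$ and decreases for $\theta<0$. For $0<\gamma<1$, let $L$ be the root of $p(L)=\gamma$. If $y=0$, put $L=0$.

Under (A1) and (A2) we prove the following.

1. $P(L>x_0)\le\gamma$ (theorem 2.3). This gives an explicit exact limit for series systems (corollary 2.4).
2. There are explicit exact two-sided intervals for $x_0$, and for the ratio of two positive survival probabilities from independent samples (theorem 3.2 and corollary 3.3).
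3. The noninformative beta process posterior, with one added failure, gives an exact lower limit. Under right censoring alone, $L$ improves on the lower beta product limit (theorem 4.2).
4. When $y$ and $k$ are of order $n$, $L$ differs from Greenwood's limit by $O(1/n)$, and the other limits differ from Greenwood's by $O(n^{-1}\log n)$ (theorem 5.2).

The upper limits in item 2 are more conservative than $L$ and can be trivial when there are few failures. We make no claim about the upper beta product limit.

Several ingredients are known. The variable $\theta$ is a Lagrange multiplier of the kind used by Madansky(1965) and Thomas and Grunkemeier(1975), and $w_x$ is a dual likelihood in the sense of Mykland(1995). We sum it instead of maximizing it. The fact that randomizing the data cannot decrease a Bayes risk belongs to the theory of Blackwell(1953). Formula (1.4) resembles the flat-prior limit for a Poisson signal with known background, whose frequentist reading is due to Zech(1989). For means of fully observed nonnegative variables, Vlassis and Thomas(2026) proved the exactness of the Dirichlet test of Gaffke(2005), and Zhu and Duchi(2026) prove exactness through pointwise leave-one-out inequalities. The argument of section 3 is similar in spirit to the latter.

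Section 2 constructs the coupling on which the coverage proofs rest and establishes the lower limit. Section 3 deals with upper limits and ratios, section 4 with beta process posteriors, and section 5 with length.

## 2. An exact lower limit

Assume (A1) and (A2), and suppose for now that $x_0>0$. We condition on all the pairs $(V_i,C_i)$ and on the failures up to time $a$. Let $a=s_0<\cdots<s_q=t$ consist of $a$, $t$, and the $V_i$ and $C_i$ between them. Call $(s_{r-1},s_r]$ stage $r$, and put

$$\pi_r=\frac{1-F_0(s_r)}{1-F_0(s_{r-1})},\qquad J_r=\{i:\ V_i\le s_{r-1},\ C_i\ge s_r,\ X_i>a\}.$$

The sets $J_r$ are now fixed, and $\prod_r\pi_r=x_0$. Let $R_r$ be the set at risk at the start of stage $r$, and let $S_r\subset R_r$ be the set that survives it. Then

$$R_1=J_1,\qquad R_{r+1}=(S_r\cap J_{r+1})\cup(J_{r+1}\setminus J_r).\tag{2.1}$$

The outcome $\omega=(S_1,\cdots,S_q)$ ranges over a finite set. With $D_r=|R_r|-|S_r|$, its law is

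$$P_0(\omega)=\prod_r\pi_r^{|S_r|}(1-\pi_r)^{D_r}.$$

Stage $r$ contributes the risk numbers $|S_r|+1,\cdots,|R_r|$, and $y=\min_r|S_r|$.

Let $b_r(d;h)=\binom hd(1-\pi_r)^d\pi_r^{h-d}$ if $0\le d\le h$, and let it be 0 otherwise. For every integer $\theta$ define

$$P_\theta(\omega)=\prod_r q_{r,\theta}(R_r,S_r),\qquad q_{r,\theta}(R,S)=b_r(|R|-|S|;\,|R|+\theta)\Big/\binom{|R|}{|S|}.\tag{2.2}$$

Under $P_\theta$, failures occur as if $\theta$ more subjects were at risk. For $\theta\ne0$ the total mass may be less than one.

**Lemma 2.1.** *For every integer $\theta$,*

$$P_\theta(\omega)=\begin{cases}P_0(\omega)\,w_{x_0}(\theta),&\theta\ge-y(\omega),\\ 0,&\theta<-y(\omega).\end{cases}\tag{2.3}$$

*Proof.* The $r$-th factor in (2.2) vanishes if $|S_r|+\theta<0$. Otherwise it equals the $r$-th factor of $P_0$ multiplied by

$$\pi_r^\theta\binom{|R_r|+\theta}{D_r}\Big/\binom{|R_r|}{D_r}=\pi_r^\theta\prod_{\ell=|S_r|+1}^{|R_r|}\Big(1+\frac\theta\ell\Big).$$

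Multiplying over $r$ gives (2.3). $\square$

The likelihood ratio in (2.3) involves the unknown quantities only through $x_0$. The next lemma shows that a single randomization raises $\theta$ by one, whatever its value. We write $\mu K(\omega')=\sum_\omega\mu(\omega)K(\omega,\omega')$.

**Lemma 2.2.** *There is a kernel $K(\omega,\omega')\ge0$, not depending on $\theta$, such that $\sum_{\omega'}K(\omega,\omega')\le1$, with equality if $y(\omega)\ge1$, and such that the following hold.*

*(a) $P_\theta K(\omega')\le P_{\theta+1}(\omega')$, with equality if $\theta\ge-y(\omega')$.*

*(b) If $K(\omega,\omega')>0$, then $y(\omega)-y(\omega')\in\{0,1\}$. The risk numbers of $\omega$ are obtained from those of $\omega'$ by deleting $k(\omega')-k(\omega)\ge0$ of them and adding 1 to some of the others.*

*(c) For $m\ge0$, let $K_m$ be the restriction of $K$ to pairs with $k(\omega')-k(\omega)>m$. If $\theta+1\ge-y(\omega')$, then*

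$$P_\theta K_m(\omega')\le P_{\theta+1}(\omega')\,\frac{H(\theta+1)^{m+1}}{(m+1)!},\tag{2.4}$$

*where $H$ is computed from $\omega'$.*

*Proof.* Given $\omega$, we construct $\omega'=(S_1',\cdots,S_q')$ stage by stage, with risk sets $R'_r$ determined by (2.1). There are two cases.

(i) If $R_r'=R_r$, then with probability $\pi_r$ put $S'_r=S_r$. With probability $1-\pi_r$, form $S_r'$ by deleting a uniformly chosen element of $S_r$. We call this an *extra failure*.

(ii) If $R_r=R_r'\cup\{i\}$ with $i\notin R'_r$, form $S_r'$ by deleting $i$ from $S_r$ if $i\in S_r$. Otherwise delete a uniformly chosen element of $S_r$.

The construction is abandoned if it calls for a deletion from the empty set, which cannot happen when $y(\omega)\ge1$. In both cases $S_r'$ is $S_r$ with at most one element removed. By (2.1), the next stage is again in case (i) or (ii). Let $K(\omega,\omega')$ be the probability that $\omega'$ results.

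In case (i), the two outcomes have the same risk numbers in stage $r$, except that an extra failure gives $\omega'$ one more. In case (ii), they have equally many failures, and the risk numbers of $\omega$ are larger by one. This proves (b).

For (a), fix $R_r$ and $R_r'$ and put $h=|R_r'|$. Give $S_r$ the weights $q_{r,\theta}(R_r,\cdot)$ and consider the resulting weights of $S_r'$. They are invariant under permutations of $R'_r$, so they depend only on $d=h-|S_r'|$. In case (ii), the total weight of the value $d$ is $b_r(d;h+1+\theta)$. In case (i) it is

$$\pi_r\,b_r(d;h+\theta)+(1-\pi_r)\,b_r(d-1;h+\theta).\tag{2.5}$$

By Pascal's rule, (2.5) equals $b_r(d;h+\theta+1)$ if $h+\theta\ge0$. It is zero otherwise.

Hence in both cases the weight of $S_r'$ is at most $q_{r,\theta+1}(R_r',S_r')$, with equality if $|R'_r|+\theta\ge0$. This bound does not involve $R_r$. Summing successively over $S_q,S_{q-1},\cdots,S_1$ proves (a).

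For (c), the part of (2.5) due to an extra failure is zero if $d=0$. For $d\ge1$ it is

$$b_r(d;h+\theta+1)\,\frac{d}{h+\theta+1}\le b_r(d;h+\theta+1)\,a_r,\qquad a_r=\sum_{\ell=h-d+1}^{h}\frac1{\ell+\theta+1}.$$

By the same successive summation, the weight of $\omega'$ together with extra failures in all stages of a set $I$ is at most $P_{\theta+1}(\omega')\prod_{r\in I}a_r$. Sum over the sets $I$ of size $m+1$. Since $\sum_ra_r=H(\theta+1)$, this gives (2.4). $\square$

**Theorem 2.3.** *Assume (A1) and (A2). Then for every $n$ and every $0<\gamma<1$,*

$$P(L>x_0)\le\gamma.\tag{2.6}$$

*Proof.* The case $x_0=1$ is trivial. If $x_0=0$, then $y=0$ and $L=0$ almost surely. Let $0<x_0<1$. For $j=0,1$ put

$$M_j^+=\sum_{\theta\ge j}P_\theta,\qquad M_j^-=\sum_{\theta<j}P_\theta,\qquad r_j=\sum_\omega\min\{(1-\gamma)M_j^+(\omega),\ \gamma M_j^-(\omega)\}.$$

These are finite by (2.3). The number $r_j$ is the Bayes risk for deciding whether $\theta\ge j$, with counting measure as the prior.

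We have $M_0^-(\omega)=0$ if $y(\omega)=0$, and $K(\omega,\cdot)$ has mass one otherwise. Therefore, by lemma 2.2(a),

$$\begin{aligned}
r_0&=\sum_{\omega'}\sum_\omega\min\{(1-\gamma)M_0^+(\omega),\gamma M_0^-(\omega)\}K(\omega,\omega')\\
&\le\sum_{\omega'}\min\{(1-\gamma)M_0^+K(\omega'),\ \gamma M_0^-K(\omega')\}\le r_1.
\end{aligned}\tag{2.7}$$

Let $\mathcal E=\{(1-\gamma)M_0^+\le\gamma M_0^-\}$. By (2.3), this is the event $\{p(x_0)\le\gamma\}$ up to a $P_0$-null set. Since $M_1^+=M_0^+-P_0$ and $M_1^-=M_0^-+P_0$,

$$r_1\le(1-\gamma)M_1^+(\mathcal E)+\gamma M_1^-(\mathcal E^c)=r_0+\gamma-P_0(\mathcal E).\tag{2.8}$$

Together, (2.7) and (2.8) give $P_0(\mathcal E)\le\gamma$. Since $L>x_0$ implies $p(x_0)<\gamma$, the bound (2.6) holds conditionally, and hence unconditionally. $\square$

**Corollary 2.4.** *Let $D_1,\cdots,D_q$ be independent, with $D_r$ binomial with parameters $n_r$ and $1-\pi_r$. Put $y=\min_r(n_r-D_r)$. Let $L=0$ if $y=0$, and otherwise let $L$ be the root in $(0,1)$ of*

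$$\sum_{\theta=0}^\infty x^\theta\prod_{r=1}^q\binom{n_r+\theta}{D_r}=\gamma\sum_{\theta=-y}^\infty x^\theta\prod_{r=1}^q\binom{n_r+\theta}{D_r}.\tag{2.9}$$

*Then $P(L>\pi_1\cdots\pi_q)\le\gamma$ for all $q$, $n_r$ and $\pi_r$.*

*Proof.* If some $\pi_r=0$, then $y=0$ almost surely. Otherwise let $n_r$ subjects enter at time $r-1$ and be censored at time $r$. Take $1-F_0(r)=\pi_1\cdots\pi_r$, $a=0$ and $t=q$, and apply theorem 2.3. $\square$

**Remark 2.5.** For complete data the risk numbers are $y+1,\cdots,n$, and (1.4) is a negative binomial tail. It equals the probability of at least $y$ successes in $n$ trials with success probability $x$. So $L$ is the Clopper–Pearson limit, and the constant $\gamma$ in (2.6) cannot be lowered.

## 3. Upper limits and the ratio of two survival probabilities

Consider a second sample satisfying (A1) and (A2), with its own life distribution, interval, and entry and censoring times. Its quantities carry a star. We assume

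(A3) given the entry and censoring times of both samples, all lifetimes are independent with the laws stated in (A2), and $x_0,x_0^*>0$.

Put $\rho_0=x_0/x_0^*$. For $\rho>0$ and $0\le m\le k$, define on the integers

$$W(\theta)=\rho^\theta\prod_{j}\Big(1+\frac\theta{\ell_j}\Big)\prod_j\Big(1-\frac\theta{\ell_j^*}\Big),\qquad -y\le\theta\le y^*,$$

$$W_m(\theta)=\rho^\theta\prod_{j>m}\Big(1+\frac\theta{\ell_j+1}\Big)\prod_j\Big(1-\frac\theta{\ell_j^*-1}\Big),\qquad -y-1\le\theta\le y^*-1.$$

Both are zero outside the stated ranges, and $W_m$ is used only when $y^*\ge1$. We say that $\rho$ is *rejected* if $y^*\ge1$ and, for some $m$, both of the following hold:

$$(1-\gamma)\sum_{\theta\le0}W_m(\theta)\le\gamma\sum_{\theta\ge0}W_m(\theta),\tag{3.1}$$

$$W(-y)+\sum_{\theta=-y}^{1}W(\theta)\frac{H(\theta)^{m+1}}{(m+1)!}\le W(1)-1.\tag{3.2}$$

Condition (3.1) is a tail comparison like (1.4), made after discarding the $m$ most influential failures of the first sample. Condition (3.2) determines how large $m$ must be.

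Each condition remains true when $\rho$ increases. For (3.2), move the term $\theta=1$ to the right and note that the coefficient of $W(1)$ must then be positive. Let $U$ be the infimum of the rejected values, with $U=\infty$ if there are none.

The *one-sample case* is defined by taking no starred risk numbers, $y^*=\infty$, $x_0^*=1$ and $0<\rho<1$. In that case we put $U=1$ if no value is rejected.

For the proof, condition as in section 2 in both samples and take $\rho=\rho_0$. On pairs of outcomes define

$$Q_\theta=P_\theta\otimes P^*_{-\theta},\qquad E_\theta=P_\theta\otimes P^*_{-\theta-1}.$$

The true law is $Q_0$, and $Q_\theta=Q_0W(\theta)$ by lemma 2.1. Let $K$ and $K^*$ be the kernels of lemma 2.2, acting on the first and second coordinate respectively. Then

$$E_\theta K^*\le Q_\theta,\qquad E_\theta K\le Q_{\theta+1},\tag{3.3}$$

and the second inequality is an equality where $\theta\ge-y$. In the one-sample case the second outcome space is a single point, $P^*_\theta\equiv1$, and $K^*$ is the identity.

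**Lemma 3.1.** *Let $z$ be a pair of outcomes with $y^*\ge1$, and compute $W$ and $W_m$ from $z$. Let $e$ be a pair with $K(e,z)>0$ and $E_0(e)>0$, and put $v(\theta)=E_\theta(e)/E_0(e)$. Then*

$$v(\theta)\le W(\theta)\ \ (\theta\ge0),\qquad v(\theta)\ge W(\theta)\ \ (\theta\le0).\tag{3.4}$$

*If also $K_m(e,z)=0$, then*

$$v(\theta)\ge W_m(\theta)\ \ (\theta\ge0),\qquad v(\theta)\le W_m(\theta)\ \ (\theta\le0).\tag{3.5}$$

*Proof.* The pairs $e$ and $z$ have the same second coordinate. Let $\omega$ be the first coordinate of $e$. By lemma 2.1,

$$v(\theta)=\rho_0^\theta\prod_j\Big(1+\frac\theta{\ell_j(\omega)}\Big)\prod_j\Big(1-\frac\theta{\ell^*_j-1}\Big)\quad\text{for }-y(\omega)\le\theta\le y^*-1,$$

and $v(\theta)=0$ otherwise. All factors of $v$, $W$ and $W_m$ are nonnegative on their respective ranges.

Deleting a factor $1+\theta/\ell$, or raising its $\ell$, lowers the product for $\theta\ge0$ and raises it for $\theta\le0$. Replacing $\ell_j^*$ by $\ell_j^*-1$ has the same effect. So (3.4) follows from lemma 2.2(b).

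If at most $m$ risk numbers are deleted, the effect is greatest when the $m$ smallest are deleted and all the others are raised by one. Since $y(\omega)\le y+1$, this gives (3.5). $\square$

**Theorem 3.2.** *Assume that both samples satisfy (A1) and (A2), and that (A3) holds. Then for all sample sizes and every $0<\gamma<1$,*

$$P(U<\rho_0)\le\gamma.\tag{3.6}$$

*In the one-sample case, $P(U<x_0)\le\gamma$ under (A1) and (A2).*

*Proof.* In the one-sample case, $x_0=0$ is trivial. If $x_0=1$, then $k=0$, condition (3.2) fails, and $U=1$. So in that case we may take $0<x_0<1$, which makes all the sums below finite.

It suffices to show that the event $\mathcal R$ that $\rho_0$ is rejected has $Q_0(\mathcal R)\le\gamma$. Put

$$M^+=\sum_{\theta\ge0}E_\theta,\qquad M^-=\sum_{\theta\le0}E_\theta,\qquad G=\min\{(1-\gamma)M^-,\ \gamma M^+\}.$$

Where $y^*=0$ we have $M^+=0$, and hence $G=0$. Thus $K^*$ preserves the total mass of $G$, while $K$ cannot increase it. Therefore

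$$\sum_z\{GK(z)-GK^*(z)\}\le0.\tag{3.7}$$

The theorem follows from (3.7) once we show that, for every $z$,

$$GK(z)-GK^*(z)\ge\{1_{\mathcal R}(z)-\gamma\}\,Q_0(z).\tag{3.8}$$

If $Q_0(z)=0$, then every $Q_\theta(z)$ vanishes, and both sides are zero by (3.3). Let $Q_0(z)>0$ and put

$$g=\min\Big\{(1-\gamma)\frac{\sum_{\theta\le0}W(\theta)}{\sum_{\theta\ge0}W(\theta)},\ \gamma\Big\}.$$

By the first inequality in (3.3),

$$GK^*(z)\le\min\Big\{(1-\gamma)\sum_{\theta\le0}Q_\theta(z),\ \gamma\sum_{\theta\ge0}Q_\theta(z)\Big\}=g\sum_{\theta\ge0}Q_\theta(z).\tag{3.9}$$

Every $e$ with $K(e,z)>0$ satisfies $G(e)\ge gM^+(e)$. This is trivial if $M^+(e)=0$. Otherwise $y^*\ge1$ and $E_0(e)>0$, and it follows from (3.4). By the equality case of (3.3),

$$GK(z)\ge g\,M^+K(z)=g\sum_{\theta\ge1}Q_\theta(z).$$

Hence $GK(z)-GK^*(z)\ge-gQ_0(z)\ge-\gamma Q_0(z)$. This proves (3.8) for $z\notin\mathcal R$.

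Now let $z\in\mathcal R$, and choose $m$ satisfying (3.1) and (3.2). Consider $e$ with $K(e,z)>0$ and $K_m(e,z)=0$. If $E_0(e)>0$, then $G(e)=(1-\gamma)M^-(e)$ by (3.5) and (3.1). If $E_0(e)=0$, then every $E_\theta(e)$ vanishes by lemma 2.1, since $y^*\ge1$, and the same identity holds. Using (3.3) and (2.4), we get

$$\begin{aligned}
GK(z)&\ge(1-\gamma)\{M^-K(z)-M^-K_m(z)\}\\
&\ge(1-\gamma)\Big\{\sum_{\theta=-y+1}^{1}Q_\theta(z)-\sum_{\theta=-y}^{1}Q_\theta(z)\frac{H(\theta)^{m+1}}{(m+1)!}\Big\}.
\end{aligned}$$

By (3.9), $GK^*(z)\le(1-\gamma)\sum_{\theta=-y}^0Q_\theta(z)$. Subtracting and applying (3.2),

$$\begin{aligned}
GK(z)-GK^*(z)&\ge(1-\gamma)Q_0(z)\Big\{W(1)-W(-y)-\sum_{\theta=-y}^1W(\theta)\frac{H(\theta)^{m+1}}{(m+1)!}\Big\}\\
&\ge(1-\gamma)Q_0(z).
\end{aligned}$$

This completes the proof of (3.8). $\square$

Exchanging the two samples gives an upper limit $U^*$ for $1/\rho_0$. Theorems 2.3 and 3.2 now yield the following.

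**Corollary 3.3.** *Under (A1) and (A2), the one-sample interval $[L,U]$ covers $x_0$ with probability at least $1-2\gamma$. Under the two-sample assumptions of theorem 3.2, the interval $[1/U^*,U]$ covers $\rho_0$ with probability at least $1-2\gamma$. In particular, rejecting $x_0=x_0^*$ when this interval excludes 1 is a test of level $2\gamma$, however the entry and censoring patterns of the samples differ.*

## 4. Comparison with beta process posteriors

Let $y\ge1$. Take a beta process prior with constant $c$, and let its prior mean $\alpha$ tend to zero on $(a,t]$. In the posterior of Hjort(1990), the factors $1-\Delta A(s)$ at the failure times are then independent, with laws $Beta(c+Y(s)-\Delta N(s),\Delta N(s))$. Their product has the law of $\exp\{-\sum_j\xi_j/(\ell_j+c-1)\}$, where $\xi_0,\xi_1,\cdots$ are independent standard exponential variables.

Quantiles of this product are not exact lower limits, since the product equals 1 when $k=0$. We add one failure where the risk set is smallest and put

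$$Z_c=\exp\Big\{-\frac{\xi_0}y-\sum_{j=1}^k\frac{\xi_j}{\ell_j+c-1}\Big\}.\tag{4.1}$$

Let $L_c$ be the $\gamma$-quantile of $Z_c$ for fixed data, with $L_c=0$ if $y=0$. The noninformative case is $c=0$. For untied right-censored data, $L_1$ is the lower beta product limit of Fay, Brittain and Proschan(2013).

**Lemma 4.1.** *Let $y\ge1$ and $0<x<1$. Suppose that $c=0$, or that $c=1$ and the risk numbers are distinct. Then, for fixed data,*

$$\Pr(Z_c\le x)\ge p(x).\tag{4.2}$$

*For $c=1$, equality holds if and only if $\ell_j=y+j$ for all $j$.*

*Proof.* Put $\lambda=-\log x$ and $e_0=0$, and for $j\ge1$ put $d_j=\ell_j-y$ and $e_j=d_j+c-1$. In both cases of the lemma,

$$0\le e_j\le d_j,\qquad e_{j-1}+1\le d_j\qquad(1\le j\le k).\tag{4.3}$$

For integers $\nu\ge0$ let

$$T(\nu)=\Pr\Big(\sum_{j=0}^k\frac{\xi_j}{\nu+e_j}\ge\lambda\Big),$$

where $\xi_j/0=\infty$. Then $T(0)=1$, $T(\nu)\downarrow0$, and $T(y)=\Pr(Z_c\le x)$. So $\tau(\nu)=T(\nu)-T(\nu+1)$ is a probability function.

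To compute $\tau$, raise the rates $\nu+e_i$ by one, in the order $i=0,1,\cdots,k$. Raising a rate $r\ge0$ to $r+1$ increases the exponential distribution function by $e^{-rs}-e^{-(r+1)s}$. This is the convolution of $e^{-rs}$ and $e^{-(r+1)s}$ on $[0,\infty)$.

The $i$-th step therefore contributes the product of the other $k$ rates, times a convolution of $k+2$ exponential functions evaluated at $\lambda$. That convolution depends on $\nu$ only through the factor $e^{-\nu\lambda}$. Thus

$$\tau(\nu)=x^\nu\sum_{i=0}^k\kappa_i\prod_{j<i}(\nu+e_j+1)\prod_{j>i}(\nu+e_j),$$

with $\kappa_i>0$ free of $\nu$.

Let $\mu$ be the probability function proportional to $x^\nu\prod_{j=1}^k(\nu+d_j)$ on $\nu\ge0$. Substituting $\nu=\theta+y$ in (1.4) gives $p(x)=\sum_{\nu\ge y}\mu(\nu)$. The ratio $\tau(\nu)/\mu(\nu)$ is proportional to

$$\sum_{i=0}^k\kappa_i\prod_{j=1}^i\frac{\nu+e_{j-1}+1}{\nu+d_j}\prod_{j=i+1}^k\frac{\nu+e_j}{\nu+d_j}.$$

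By (4.3) this is nondecreasing in $\nu$. Hence $\tau$ is stochastically larger than $\mu$, which proves (4.2).

For $c=1$, the ratio is constant if $d_j=j$ for all $j$, and strictly increasing otherwise. This gives the statement on equality. $\square$

**Theorem 4.2.** *Assume (A1) and (A2). Then $L_0\le L$, and so $P(L_0>x_0)\le\gamma$.*

*If no subject enters during $(a,t)$, then also $L_1\le L$. This inequality is strict whenever $y\ge1$, $k\ge1$, and some subject at risk at the first failure in $(a,t]$ is censored before $t$.*

*Proof.* For $y\ge1$, apply lemma 4.1 at $x=L$, and then theorem 2.3. Without entries the risk numbers are distinct. A censoring of the stated kind makes $\ell_k>y+k$, so the inequality (4.2) is strict. $\square$

## 5. Length of the limits

Let $\hat x=\prod_j(1-1/\ell_j)$ be the product-limit estimator, and put $\sigma^2=\sum_j\ell_j^{-2}$. Greenwood's variance estimate for $\log\hat x$ is $\sum_j1/\{\ell_j(\ell_j-1)\}$, with or without ties. For $y\ge1$ this estimate equals $\sigma^2\{1+O(1/y)\}$, and

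$$-\log\hat x=H(0)+O(\sigma^2).\tag{5.1}$$

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Fix $\gamma<1/2$ and define $z_\gamma$ by $\bar\Phi(z_\gamma)=\gamma$.

**Lemma 5.1.** *Let $\beta_1,\beta_2,\cdots$ be finitely many real numbers with $s^2=\sum\beta_j^2>0$, and put $\delta=\max|\beta_j|/s$. On an interval where every $1+\beta_j\theta$ is positive, let*

$$\Psi(\theta)=e^{-\lambda\theta}\prod_j(1+\beta_j\theta),\qquad\lambda=\sum_j\beta_j+us.$$

*Fix $u_0$. For $|u|\le u_0$ and sufficiently small $\delta$, we have $\Psi(\theta)\le Ce^{-s|\theta|}$. Moreover, for any subinterval with integer or infinite endpoints $\theta_1\le\theta_2$,*

$$s\sum_{\theta=\theta_1}^{\theta_2}\Psi(\theta)=\int_{s\theta_1}^{s\theta_2}e^{-uv-v^2/2}\,dv+O(\delta+s).\tag{5.2}$$

*The constants depend only on $u_0$.*

*Proof.* Put $f(v)=\Psi(v/s)$ and $f_0(v)=e^{-uv-v^2/2}$. For $b>-1$ we have $\log(1+b)-b\le-b^2/\{2(1+|b|)\}$. Hence, for small $\delta$,

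$$\max\{f(v),f_0(v)\}\le\exp\Big\{-uv-\frac{v^2}{2(1+\delta|v|)}\Big\}\le Ce^{-|v|}.$$

For $|v|\le1/(2\delta)$, Taylor's formula gives $|\log f(v)-\log f_0(v)|\le\delta|v|^3$. These two bounds give $\int|f-f_0|=O(\delta)$ over the interval.

Finally, $f$ is log-concave and bounded by $C$. Its Riemann sum with mesh $s$ therefore differs from its integral by $O(s)$. $\square$

**Theorem 5.2.** *(a) Along any sequence of data sets with $\sigma\to0$ and $y\sigma\to\infty$,*

$$\log L=\log\hat x-z_\gamma\sigma+O(y^{-1}+\sigma^2).\tag{5.3}$$

*(b) Suppose that both samples have size at most $n$, and that $y,k,y^*,k^*\ge\varepsilon n$ for a fixed $\varepsilon>0$. Then, as $n\to\infty$,*

$$\log U=\log(\hat x/\hat x^*)+z_\gamma(\sigma^2+\sigma^{*2})^{1/2}+O(n^{-1}\log n).\tag{5.4}$$

*The same holds in the one-sample case with the starred terms and conditions omitted.*

*Proof.* (a) Apply lemma 5.1 with $\beta_j=1/\ell_j$ and $-\log x=H(0)+u\sigma$. Uniformly for bounded $u$,

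$$p(x)=\frac{\bar\Phi(u)}{\bar\Phi(u-y\sigma)}+O\Big(\frac1{\ell_1\sigma}+\sigma\Big)=\bar\Phi(u)+O\Big(\frac1{y\sigma}+\sigma\Big).\tag{5.5}$$

Since $p$ is monotone, the root of $p=\gamma$ has $u=z_\gamma+O\{(y\sigma)^{-1}+\sigma\}$. Now use (5.1).

(b) Put $s^2=\sigma^2+\sigma^{*2}$, which is of exact order $1/n$. Write $-\log\rho=H(0)-H^*(0)+us$, and put $m_n=\lceil\log n\rceil$.

Lemma 5.1 applies to $W$, with coefficients $1/\ell_j$ and $-1/\ell_j^*$ and with $\delta=O(n^{-1/2})$. It also applies to $W_m$ for $m\le m_n$. Passing from $W$ to $W_m$ changes the sum of the coefficients by $O(n^{-1}\log n)$ and the sum of their squares by $O(n^{-2}\log n)$. So, for these $m$ and bounded $u$, condition (3.1) takes the form

$$\Phi(u)\le\gamma+O(n^{-1/2}\log n).$$

Put $u_\pm=-z_\gamma\pm C_1n^{-1/2}\log n$. For large $C_1$ and $n$, condition (3.1) holds at $u_-$ with $m=m_n$, and fails at $u_+$ with $m=0$. Condition (3.1) for any $m$ implies it for $m=0$, so the value of $\rho$ given by $u_+$ is not rejected.

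It remains to check (3.2) at $u_-$ with $m=m_n$. Since $\log W(1)=-u_-s+O(s^2)$, the right side is at least $z_\gamma s/2$ for large $n$. We have $H(\theta)\le2/\varepsilon$ for $\theta\ge-y/2$, and $H(\theta)\le n$ for $\theta\ge-y$. Since $W(\theta)\le Ce^{-s|\theta|}$, the left side is at most a constant times

$$n\Big\{\frac{(2/\varepsilon)^{m_n+1}}{(m_n+1)!}+n^{m_n+1}e^{-sy/2}\Big\}=o(n^{-1/2}).$$

Hence the value of $\rho$ given by $u_-$ is rejected, and $U$ lies between the two values. With (5.1), this proves (5.4). $\square$

**Corollary 5.3.** *Assume (A1) and (A2). Suppose that the triples $(V_i,C_i,X_i)$ are i.i.d., that $x_0<1$, and that*

$$\inf_{a<s\le t}P(V_1<s\le C_1,\ X_1>s)>0.$$

*Then, almost surely, the one-sample limits $L$ and $U$ differ from Greenwood's limits by $O(1/n)$ and $O(n^{-1}\log n)$ respectively. For two such samples whose sizes are of the same order, (5.4) holds almost surely.*

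*Proof.* The Glivenko–Cantelli theorem gives $\liminf y/n>0$. A failure in $(a,t]$ is observed with positive probability, so $\liminf k/n>0$. Since $k/n^2\le\sigma^2\le n/y^2$, theorem 5.2 applies. $\square$

**Remark 5.4.** When few subjects remain at time $t$, the improvement in theorem 4.2 is of first order. Suppose that $\sigma\to0$, $\ell_1\sigma\to\infty$ and $y\sigma\to\eta\in(0,\infty)$. The first equality in (5.5) still holds, so $\log(\hat x/L)/\sigma$ tends to the root $u$ of $\bar\Phi(u)=\gamma\bar\Phi(u-\eta)$.

By (4.1) and the Lindeberg theorem, $\log(\hat x/L_1)/\sigma$ tends to the upper $\gamma$-quantile of $\zeta+\xi_0/\eta$, where $\zeta$ is standard normal and independent of $\xi_0$. For $\eta=2$ and $\gamma=0.025$, the two values are about $2.37$ and $2.78$.

## REFERENCES

1. Blackwell, D., *Equivalent comparisons of experiments*, Ann. Math. Statist. **24** (1953), 265–272.
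2. Buehler, R. J., *Confidence intervals for the product of two binomial parameters*, J. Amer. Statist. Assoc. **52** (1957), 482–493.
3. Clopper, C. J. and Pearson, E. S., *The use of confidence or fiducial limits illustrated in the case of the binomial*, Biometrika **26** (1934), 404–413.
4. Cui, Y. and Hannig, J., *Nonparametric generalized fiducial inference for survival functions under censoring*, Biometrika **106** (2019), 501–518.
5. Fay, M. P., Brittain, E. H. and Proschan, M. A., *Pointwise confidence intervals for a survival distribution with small samples or heavy censoring*, Biostatistics **14** (2013), 723–736.
6. Fay, M. P., Mateja, A. and Grieco, M. C., *Comparing two survival functions at a fixed timepoint*, arXiv:2607.28929 (2026).
7. Gaffke, N., *Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable*, Math. Methods Statist. **14** (2005), 451–467.
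8. Gill, R. D. and Johansen, S., *A survey of product-integration with a view toward application in survival analysis*, Ann. Statist. **18** (1990), 1501–1555.
9. Hjort, N. L., *Nonparametric Bayes estimators based on beta processes in models for life history data*, Ann. Statist. **18** (1990), 1259–1294.
10. Hong, J. C. and Jung, I., *On consistency of some nonparametric Bayes estimators with respect to a beta process based on incomplete data*, J. Korea Soc. Math. Educ. Ser. B: Pure Appl. Math. **5** (1998), 123–132.
11. Li, Z., *Certified computation of Buehler confidence limits for system reliability*, arXiv:2611.00711 (2026).
12. Madansky, A., *Approximate confidence limits for the reliability of series and parallel systems*, Technometrics **7** (1965), 495–503.
13. Mykland, P. A., *Dual likelihood*, Ann. Statist. **23** (1995), 396–421.
14. Thomas, D. R. and Grunkemeier, G. L., *Confidence interval estimation of survival probabilities for censored data*, J. Amer. Statist. Assoc. **70** (1975), 865–871.
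15. Tsai, W.-Y., Jewell, N. P. and Wang, M.-C., *A note on the product-limit estimator under right censoring and left truncation*, Biometrika **74** (1987), 883–886.
16. Vlassis, N. and Thomas, P. S., *An exact distribution-free test for means of nonnegative random variables*, preprint (2026).
17. Zech, G., *Upper limits in experiments with background or measurement errors*, Nucl. Instrum. Methods A **277** (1989), 608–610.
18. Zhu, Y. and Duchi, J. C., *Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality*, arXiv:2609.05360 (2026).
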